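# Optimal order of graph-independent distributed partial state estimators with identical relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal, Berger and Tomar construct a distributed partial state estimator with at most $n$ states per node for every jointly partially detectable linear system of order $n$. For a large coupling gain, one such estimator works on all balanced, strongly connected, unweighted graphs on the given $l$ nodes. It also treats all relays (nodes without measurements) alike. This paper determines how far the order can be lowered by time-invariant estimators of the same form that keep these two properties. Below a threshold order, every relay must realize the transfer matrix from the plant input to the estimated functional. Order $n$ is therefore exactly optimal whenever this transfer matrix has McMillan degree $n$ and $n$ is below the threshold. If at least half of the nodes are relays, the threshold is $2^{\Theta(l^2)}$. It becomes $2^{\Theta(l\log l)}$ if only connected undirected graphs are admitted, and $2^{\Theta(l)}$ if their degrees are at most seven.

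## 1 Introduction

A main reason to estimate only part of a state vector is to save estimator states. Luenberger [11] showed that, for a single functional, the observability index can take the place of the plant order. In a network the same saving would be useful at every node, and especially at nodes that only pass information on.

Most distributed designs do not achieve it. Park and Martins [13] and Kim, Lee and Shim [9] keep a plant model at every node. Han et al. [6] lower the order of each node by the rank of its own measurements. For functionals, Mitra and Sundaram [12] reduce the model to an invariant subspace and list the minimal order as an open problem. Fernando [4] recently determined the minimal order of centralized functional observers with assignable poles.

Jaiswal, Berger and Tomar [7] consider linear time-invariant (LTI) systems

$$\dot x=Ax+Bu,\qquad y_i=C_ix+D_iu\quad(i=1,\dots,l),\qquad z=Kx,\tag{1}$$

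with $x(t)\in\mathbb R^n$ and $z(t)\in\mathbb R^r$, and estimators

$$\dot w_i=N_iw_i+H_iu+L_iy_i+\gamma M_i\sum_{j=1}^l\gamma_{ij}(w_j-w_i),\qquad z_i=R_iw_i.\tag{2}$$

Here $[\gamma_{ij}]$ is the adjacency matrix of an unweighted graph. The common dimension $q$ of the $w_i$ is the *order*. They prove that, on balanced strongly connected graphs, an estimator exists exactly when (1) is jointly partially detectable. Their design has order at most $n$ and two further properties. The graph enters only through a lower bound on $\gamma$, and all nodes without measurements use the same matrices $N,H,M,R$.

We ask whether a smaller estimator can have these two properties. The obstruction turns out to be the identity

$$R(sI-N)^{-1}H=K(sI-A)^{-1}B,\tag{3}$$

which says that each relay contains a model of the plant. The known internal model principles do not yield (3). Francis and Wonham [5] require robustness to a continuum of perturbations, whereas there are only finitely many unweighted graphs. Wieland, Sepulchre and Allgöwer [16] require the exchanged signals to agree asymptotically, whereas in (2) only the outputs $R_iw_i$ must agree.

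In fact (3) can fail, but only at a very large order. The contributions, all for estimators (2) with $k$ identical relays, are as follows.

1. An estimator that works on all balanced strongly connected graphs satisfies (3) unless its order is $2^{\Omega(k^2)}$. Below this threshold, the order in [7] cannot be lowered by even one state when $(A,B,K)$ is minimal.
2. For connected undirected graphs the same holds with threshold $2^{\Omega(k\log k)}$. For those of degree at most seven it holds with threshold $2^{\Omega(k)}$.
3. If $k\ge l/2$, all three thresholds are sharp up to the constant in the exponent.

The lower bounds assume no internal stability and do not restrict the matrices of the other nodes. To our knowledge, no such bounds were known for finite families of graphs.

Section 2 collects preliminaries. Section 3 proves the lower bounds, and Section 4 constructs the matching estimators. Section 5 gives an example, and Section 6 concludes.

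We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, $\otimes$ for the Kronecker product and $\operatorname{adj}$ for the adjugate. The quaternions are $\mathbb H$, the conjugate transpose is $W^*$, and $Q_8=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$.

## 2 Preliminaries

Graphs have no loops or multiple edges. We set $\gamma_{ij}=1$ if $j$ sends to $i$, and $\gamma_{ij}=0$ otherwise. The Laplacian is defined by $(\mathcal Lv)_i=\sum_j\gamma_{ij}(v_i-v_j)$. A graph is *balanced* if $\mathbf 1^\top\mathcal L=0$. We use three families $\mathscr F_1\subseteq\mathscr F_2\subseteq\mathscr F_3$ of graphs on $\{1,\dots,l\}$, each with a growth function.

| Family | Graphs | Growth function |
|---|---|---|
| $\mathscr F_1$ | undirected, connected, degrees at most $7$ | $f_1(k)=k$ |
| $\mathscr F_2$ | undirected, connected | $f_2(k)=k\log k$ |
| $\mathscr F_3$ | balanced, strongly connected | $f_3(k)=k^2$ |

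The family $\mathscr F_3$ consists of exactly the graphs admitted in [7].

As in [7], system (1) is *jointly partially detectable* if $z(t)\to0$ along every solution with $u=0$ and all $y_i=0$. Estimator (2) *achieves omniscience* on a graph if $z_i(t)-z(t)\to0$ for all $i$, all initial states and all locally integrable inputs.

Throughout, the last $k$ nodes are *relays*, where $1\le k<l$. This means that $C_i=0$ and $D_i=0$ for $i>l-k$.

**Definition 1.** Estimator (2) is *$\mathscr F$-universal* if it achieves omniscience on every graph in $\mathscr F$ with the same matrices and gain, and all relays use the same matrices $N,H,M,R$.

We absorb $\gamma$ into the $M_i$ and assume $q\ge1$.

**Proposition 2** ([7, Section 4 and Algorithm 1]). *A jointly partially detectable system has an $\mathscr F_3$-universal estimator of order at most $n$.*

Indeed, the matrices in [7] do not depend on the graph, and they work on each graph for all large $\gamma$. Since $\mathscr F_3$ is finite, one gain serves all graphs. In the notation of [7], every relay uses $TAT^\top$, $TB$, $\bar P^{-1}$ and $KT^\top$.

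**Proposition 3** ([8]). *The adjacency operator of the infinite $4$-regular tree has norm $2\sqrt3$ on $\ell^2$.*

**Proposition 4** ([2, 3]). *A deterministic Turing machine can compute the determinant of an integer matrix, given as a read-only input of $b$ bits, in work space $(\log b)^{O(1)}$.*

We also need two counting lemmas. Let $E(m)$ be the number of nonzero complex numbers that are Laplacian eigenvalues of balanced graphs on $m$ nodes, connected or not. The first lemma adapts a construction of Abrams et al. [1], who counted eigenvalues of integer matrices.

**Lemma 5.** *If $d\ge1$ and $m\ge16d+4$, then $E(m)\ge2^{d^2}$.*

*Proof.* Fix $[b_{ij}]\in\{0,1\}^{d\times d}$ and form the chain

$$x_{2d}\to\dots\to x_1\to x_0\to Y_1\to\dots\to Y_d .$$

Each $x_j$ is a node, each $Y_i$ is a pair of nodes, and an arrow stands for all edges in that direction. Add $Y_1\to x_{2d}$, and add $Y_i\to x_j$ whenever $b_{ij}=1$. Let $W$ be the adjacency matrix, of size $4d+1$.

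Every cycle passes through $x_0$. There are two cycles of length $2d+2$, and each pair $(i,j)$ contributes $2^ib_{ij}$ cycles of length $i+j+1$. Hence

$$\det(\theta I-W)=\theta^{2d-1}\Big(\theta^{2d+2}-\sum_{i,j}2^ib_{ij}\theta^{2d+1-i-j}-2\Big).$$

The second factor is irreducible by Eisenstein's criterion. The binary digits of its coefficients determine $[b_{ij}]$. These matrices therefore have at least $2^{d^2}$ distinct eigenvalues outside $\mathbb Q$.

Put $V=\operatorname{diag}(W,W)$ and $V'=\mathbf 1\mathbf 1^\top-I-V$. Then

$$\begin{bmatrix}V&V'\\V'&V\end{bmatrix}$$

is the adjacency matrix of a graph on $16d+4$ nodes whose in-degrees and out-degrees all equal $8d+1$. If $Wv=\theta v$, it has the eigenvector $(v,-v,-v,v)$ with eigenvalue $2\theta+1$. The corresponding Laplacian eigenvalue is $8d-2\theta$, which is nonzero for $\theta\notin\mathbb Q$. Adding isolated nodes finishes the proof. ∎

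The second lemma uses the tree structure of integer quaternions, familiar from Lubotzky, Phillips and Sarnak [10].

**Lemma 6.** *At most $(2\sqrt3)^t$ words of length $t$ in the four letters $\mathbf i\pm\mathbf j\pm\mathbf k$ have the same product.*

*Proof.* Each letter has square $-3$. Modulo $3$, the integer quaternions form the ring of $2\times2$ matrices over $\mathbb F_3$. There the letters are nonzero, pairwise nonproportional and of square zero. So the image of each letter equals its kernel, and the four kernels are distinct lines.

It follows that a nonempty word without equal adjacent letters has a product that is nonzero modulo $3$. This product is not real, since an integer whose square is a positive power of $3$ is divisible by $3$. Modulo real scalars, the letters thus generate a free product of four groups of order two. Its Cayley graph is the $4$-regular tree. Proposition 3 bounds the number of walks of length $t$ between two given vertices by $(2\sqrt3)^t$. ∎

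## 3 Lower bounds on the estimator order

In this section, $\hat v(s)$ denotes the transfer matrix from $u$ to a signal $v$ in the interconnection (1), (2). Omniscience implies $\hat z_i=\hat z$. To see this, let $\lambda>0$ lie outside the spectrum of the interconnection. The input $e^{\lambda t}u_0$ admits a solution with error $(\hat z_i-\hat z)(\lambda)u_0e^{\lambda t}$, and this error must tend to zero.

Identity (3) is equivalent to the vanishing of

$$\Theta(s):=K(sI-A)^{-1}B-R(sI-N)^{-1}H .$$

**Lemma 7.** *Let $\Gamma$ be a balanced graph on a set of $k'$ identical relays, and let $a$ be one of its nodes. Suppose that (2) achieves omniscience on a graph on which the stacked state $w_\Gamma$ of these relays obeys*

$$\dot w_\Gamma=(I\otimes N-\mathcal L_\Gamma\otimes M)w_\Gamma+\mathbf 1\otimes Hu+e_a\otimes M\delta,\tag{4}$$

*where $\delta$ is a difference of two local states. Then*

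$$R\operatorname{adj}(sI-N)M\hat\delta=k'\det(sI-N)\,\Theta(s).\tag{5}$$

*Moreover, if $\mu\neq0$ is an eigenvalue of $\mathcal L_\Gamma$ with a left eigenvector $\xi$ such that $\xi_a\ne0$, then*

$$R\operatorname{adj}(sI-N+\mu M)M\hat\delta=0.\tag{6}$$

*Proof.* Summing (4) over the nodes gives $(sI-N)\sum_i\hat w_i=k'H+M\hat\delta$. Together with $R\hat w_i=\hat z$, this yields (5).

Since $\mathcal L_\Gamma\mathbf 1=0$ and $\mu\ne0$, we have $\xi^\top\mathbf 1=0$. Thus $\eta=\sum_i\xi_iw_i$ satisfies $(sI-N+\mu M)\hat\eta=\xi_aM\hat\delta$ and $R\hat\eta=0$. This yields (6). ∎

The adjugate in (6) has degree at most $q-1$ in $\mu$, which suggests interpolating to $\mu=0$ and comparing with (5). The difficulty is that $\hat\delta$ depends on $\Gamma$, because the sensing nodes receive feedback. With directed edges this dependence can be removed.

**Theorem 8.** *Let $k\ge2$. Every $\mathscr F_3$-universal estimator of order $q\le E(k-1)$ satisfies (3). In particular, this holds if $k\ge16d+5$ and $q\le2^{d^2}$ for some $d\ge1$.*

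*Proof.* **Step 1: the graphs.** Single out a relay $o$. Let $\Gamma_0$ be any balanced graph on the other $k-1$ relays, and let $a$ be one of its nodes. Form $\Gamma$ by joining $o$ in both directions to every node of $\Gamma_0$. Now replace the edge $o\to a$ by the path

$$o\to1\to2\to\dots\to g\to a,\qquad g=l-k.$$

The resulting graph lies in $\mathscr F_3$, and (4) holds with $\delta=w_g-w_o$.

**Step 2: $\hat\delta$ does not depend on $(\Gamma_0,a)$.** Let $v$ be the sum of the states in $\Gamma_0$. Since $\Gamma_0$ is balanced,

$$\begin{aligned}\dot v&=Nv+(k-1)Hu+M\big((k-1)w_o-v\big)+M\delta,\\ \dot w_o&=Nw_o+Hu+M\big(v-(k-1)w_o\big).\end{aligned}$$

Together with the plant and the nodes $1,\dots,g$, these equations form a closed system in which neither $\Gamma_0$ nor $a$ appears.

**Step 3: interpolation.** Let $\theta$ be any of the $E(k-1)$ eigenvalues. Choose $\Gamma_0$ with a left Laplacian eigenvector $\xi$ for $\theta$, and choose $a$ with $\xi_a\neq0$. We have $\xi^\top\mathbf 1=0$ and

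$$\mathcal L_\Gamma=\begin{bmatrix}\mathcal L_{\Gamma_0}+I&-\mathbf 1\\-\mathbf 1^\top&k-1\end{bmatrix}.$$

Hence $(\xi,0)$ is a left eigenvector for $\mu=1+\theta$. This number is nonzero, because $\operatorname{Re}\theta\ge0$ by Geršgorin's theorem.

So (6) holds for at least $q$ values of $\mu$, always with the same $\hat\delta$. It therefore holds for $\mu=0$, and (5) gives $\Theta=0$. ∎

**Remark 9.** The argument also applies to plants without inputs. Take $u=0$ and zero initial estimator states, and read hats as Laplace transforms. The left side of (6) then has no poles in $\operatorname{Re}s\ge0$. By Lagrange interpolation, the same is true at $\mu=0$. Under the hypothesis of Theorem 8, $\det(sI-N)K(sI-A)^{-1}$ therefore has no poles in $\operatorname{Re}s\ge0$.

On an undirected graph, the rest of the network can observe every Laplacian mode of $\Gamma$ that it excites, so Step 2 is not available. We instead construct many graphs that differ, as seen from $a$, in a single real parameter.

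Let $d\ge3$. Let $W_1,\dots,W_d\in\mathbb H^{b\times b}$, indexed modulo $d$, have the following properties.

- All four real coordinates of every entry lie in $\{0,\pm1\}$. Each entry is thus uniquely a sum of distinct elements of $Q_8$, no two of them opposite.
- $W_t^*W_t=\kappa_tI$ with $\kappa_t>0$.
- The nonzero entries of $W_d\cdots W_1$ form the pattern of a permutation that is a single cycle of length $b$.

The associated *ring* $\Gamma$ has node set $\mathbb Z_d\times\{1,\dots,b\}\times Q_8$ and root $a=(0,1,1)$. An undirected edge joins $(t-1,x,\sigma)$ to $(t,y,\eta\sigma)$ for every summand $\eta$ of $(W_t)_{yx}$. Every node in layer $t$ has degree $\kappa_t+\kappa_{t+1}$.

Let $\omega$ be the $(1,1)$ entry of $(W_d\cdots W_1)^b$, divided by its modulus. The *parameter* of the ring is $p=\operatorname{Re}\omega$. Its *pattern* is the array of absolute values of all coordinates of the $W_t$. Put $\rho=bd$, so that the ring has $8\rho$ nodes.

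**Lemma 10.** *There are a strictly proper real rational function $h_0$ and real polynomials $T,U$ of degrees $\rho$ and $\rho-1$, depending only on the pattern, such that*

$$e_a^\top(\mu I-\mathcal L_\Gamma)^{-1}e_a=h_0(\mu)+\frac{U(\mu)}{T(\mu)-p}.\tag{7}$$

*If $T(\mu)=p$ and $U(\mu)\neq0$, then $\mu$ is an eigenvalue of $\mathcal L_\Gamma$ with an eigenvector that is nonzero at $a$.*

*Proof.* The map $\sigma\mapsto-\sigma$ is an automorphism of $\Gamma$. The even and odd real functions on the nodes thus form orthogonal invariant subspaces. On even functions the signs of the summands $\eta$ are irrelevant, so this subspace contributes a term $h_0$ that depends only on the pattern.

Identify an odd function $f$ isometrically with the vectors $F_t\in\mathbb H^b$ given by

$$F_t(x)=2^{-1/2}\sum_{\sigma\in Q_8}f(t,x,\sigma)\sigma .$$

The Laplacian becomes

$$(\mathcal L_\Gamma F)_t=(\kappa_t+\kappa_{t+1})F_t-W_tF_{t-1}-W_{t+1}^*F_{t+1},$$

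which commutes with right multiplication by quaternions. The odd part of $e_a$ becomes $v_0/\sqrt2$, where $v_0$ is the first coordinate vector in layer $0$.

Define $v_j=\kappa_j^{-1/2}W_jv_{j-1}$, placed in layer $j$. The vectors $v_0,v_d,\dots,v_{(b-1)d}$ occupy different coordinates of layer $0$, and each $\kappa_t^{-1/2}W_t$ is unitary. Hence $v_0,\dots,v_{\rho-1}$ are orthonormal over $\mathbb H$, and $v_\rho=v_0\omega$. With $v_{-1}=v_{\rho-1}\bar\omega$, we obtain

$$\mathcal L_\Gamma v_j=(\kappa_j+\kappa_{j+1})v_j-\sqrt{\kappa_{j+1}}\,v_{j+1}-\sqrt{\kappa_j}\,v_{j-1}.$$

Take the right span of these vectors over a copy of $\mathbb C$ in $\mathbb H$ that contains $\omega$. On this span, $\mathcal L_\Gamma$ is a Hermitian $\rho\times\rho$ matrix $J$. It is real and tridiagonal apart from the two corner entries $-\sqrt{\kappa_d}\,\omega$ and $-\sqrt{\kappa_d}\,\bar\omega$.

Since $|\omega|=1$, the only terms of $\det(\mu I-J)$ that depend on $\omega$ come from the two cyclic shifts. Their sum is a fixed nonzero multiple of $\omega+\bar\omega$. The principal minor obtained by deleting the row and column of $v_0$ does not involve $\omega$. Cramer's rule now gives (7).

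Finally, a pole of the second term in (7) is an eigenvalue with an odd eigenvector that is not orthogonal to $e_a$. ∎

**Theorem 11.** *There are absolute constants $c>0$ and $k_0$ such that, for $k\ge k_0$ and $j\in\{1,2\}$, every $\mathscr F_j$-universal estimator of order $q\le2^{cf_j(k)}$ satisfies (3).*

*Proof.* **Step 1: many parameter values force (3).** Consider connected rings with a common pattern on the last $8\rho\le k$ nodes. Attach the other nodes by the undirected path $1-2-\dots-g-a$, where $g=l-8\rho$. Then (4) holds with $\delta=w_g-w_a$. Suppose that the estimator achieves omniscience on these graphs and that $p$ takes at least $(\rho+1)(q+1)$ values. We show that $\Theta=0$.

For large $|s|$, a Neumann expansion of (4) gives

$$\hat w_a=(sI-N)^{-1}H+\sum_{i\ge0}(-1)^i\,\big(e_a^\top\mathcal L_\Gamma^ie_a\big)\big((sI-N)^{-1}M\big)^{i+1}\hat\delta.\tag{8}$$

Realize the second term of (7) in controller form and add a fixed realization of $h_0$. This writes (7) as $c_0^\top(\mu I-\Lambda_0-p\Lambda_1)^{-1}b_0$, where $\Lambda_0,\Lambda_1,b_0,c_0$ are fixed and $\operatorname{rank}\Lambda_1=1$. The system

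$$\begin{aligned}\dot v&=Nv+Hu,\\ \dot\zeta&=\big(I\otimes N-(\Lambda_0+p\Lambda_1)\otimes M\big)\zeta+b_0\otimes M\delta,\\ w_a&=v+(c_0^\top\otimes I)\zeta\end{aligned}$$

also satisfies (8). Substituting it for the ring therefore leaves $\hat\delta$ unchanged.

After the substitution, the whole interconnection has a state matrix $F_0+pF_1$ with $\operatorname{rank}F_1\le q$. Its input and output matrices do not depend on $p$. Every minor of $sI-F_0-pF_1$ has degree at most $q$ in $p$. Thus

$$\hat\delta=\frac{P(s,p)}{\chi(s,p)},\qquad\chi(s,p)=\det(sI-F_0-pF_1),$$

where $P$ and $\chi$ are polynomial and have degree at most $q$ in $p$. By (5),

$$R\operatorname{adj}(sI-N)MP(s,p)=8\rho\det(sI-N)\,\Theta(s)\chi(s,p)\tag{9}$$

for more than $q$ values of $p$, and hence for every $p$.

Next discard the at most $\rho$ values $p=T(\mu)$ with $\mu U(\mu)=0$. For each remaining value choose a root $\mu$ of $T(\mu)=p$. By Lemma 10 and (6), these more than $(\rho+1)q$ distinct numbers are zeros of

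$$\Psi(\mu)=R\operatorname{adj}(sI-N+\mu M)MP(s,T(\mu)).$$

The degree of $\Psi$ in $\mu$ is at most $q-1+\rho q$, so $\Psi=0$.

Now put $p=T(0)$ in (9). No ring need have this parameter. The left side is $\Psi(0)=0$, while $\chi(s,T(0))$ is monic in $s$. Therefore $\Theta=0$.

In the next two steps we use the following observation. Among $Z$ distinct quaternions $\alpha$, some coordinate takes at least $Z^{1/4}$ values. Hence so does $\operatorname{Re}(\varepsilon\alpha)$, for some fixed $\varepsilon\in Q_8$.

**Step 2: rings for $\mathscr F_1$.** Take $b=1$ and $d=\lfloor k/8\rfloor$. Choose each $W_t$ among the letters $\mathbf i\pm\mathbf j\pm\mathbf k$, and then multiply $W_d$ on the left by a fixed $\varepsilon\in Q_8$. These rings have a common pattern. They are $6$-regular, so all degrees are at most $7$ once the path is attached.

The quotients $\eta'^{-1}\eta$ of summands of $W_1$ generate $Q_8$. So layer $0$ lies in one component, and the ring is connected.

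By Lemma 6, the $4^d$ words have at least $(2/\sqrt3)^d$ different products, all of the same modulus. For a suitable $\varepsilon$, the parameter takes at least $(2/\sqrt3)^{d/4}=2^{\Omega(k)}$ values. Since $\rho\le k$, Step 1 proves the case $j=1$.

**Step 3: rings for $\mathscr F_2$.** Take $d=3$, and let $b=4^m$ be the largest power of $4$ with $24b\le k$. We may assume $m\ge2$. Index rows and columns by $(\mathbb Z_2^2)^m$, with $0$ first.

Let $S_{xy}=(-1)^{x\cdot y}$ be the Hadamard matrix. Define $\varphi$ on $\mathbb Z_2^2$ by $\varphi(00)=\mathbf i$, $\varphi(10)=\mathbf j$, $\varphi(01)=\mathbf k$ and $\varphi(11)=0$, and put

$$X_{xy}=\varphi(x_1+y_1)\cdots\varphi(x_m+y_m).$$

The Fourier transform of $\varphi$ takes the four values $\mathbf i\pm\mathbf j\pm\mathbf k$. Consequently

$$SXS=b\operatorname{diag}(\alpha_x),$$

where the $\alpha_x$ are the products of the $4^m$ words of length $m$. In particular, $X^*X=3^mI$.

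Let $\Sigma$ be the matrix of a cyclic permutation $0=x^1\mapsto x^2\mapsto\dots\mapsto x^b\mapsto0$, and set

$$W_1=S,\qquad W_2=X,\qquad W_3=\operatorname{diag}(\varepsilon,1,\dots,1)\,\Sigma S .$$

These matrices define a ring, and $\omega$ is a fixed positive multiple of $\varepsilon\alpha_{x^b}\cdots\alpha_{x^1}$. The pattern does not depend on $\Sigma$, because all entries of $S$ are $\pm1$.

To check connectivity, note that $S$ has no zero entry and contains the submatrix $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. So for each pair $\pm\sigma$, all nodes $(t,x,\pm\sigma)$ with $t\in\{0,1\}$ lie in one component. Since $m\ge2$, every row of $X$ contains each of $1,\mathbf i,\mathbf j,\mathbf k$ up to sign. Every node of layer $2$ is therefore adjacent to all four of these sets, and the ring is connected.

The $(b-1)!$ choices of $\Sigma$ give distinct words of length $mb$. Since $(2\sqrt3)^m\le b^{0.9}$, Lemma 6 leaves at least $(b-1)!\,b^{-0.9b}=2^{\Omega(b\log b)}$ distinct products. As $b>k/96$, a suitable $\varepsilon$ gives $2^{\Omega(k\log k)}$ parameter values. Step 1 proves the case $j=2$. ∎

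## 4 Estimators beyond the thresholds

Assume that (1) is jointly partially detectable, and let $\tilde C$ be the stack of the $C_i$. Let $\nu$ be the least positive integer that bounds both of the following:

- the observability index of $(A,\tilde C)$;
- the degree of the minimal polynomial of $A$ on the stable part of the unobservable subspace.

Then $\nu\le n$, and $\nu=1$ if $\tilde C$ has full column rank.

Put $\Pi=e_1e_1^\top\in\mathbb R^{l\times l}$. A *filter* of depth $\tau$ is a product $\Phi_\tau\cdots\Phi_1$ of block matrices whose blocks are linear combinations of $I$, $\Pi$ and $\mathcal L$. The coefficients are real and independent of the graph. The *size* of the filter is the total number of block rows in its factors.

Sizes add under products. Several filters can also be placed side by side after padding with identity factors. One further factor at each end then forms their sum, or a block matrix with them as entries. For $t$ filters with values in $\mathbb R^{l\times l}$ and size at most $\sigma$, the result has size $O(t\sigma)$.

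**Lemma 12.** *If a filter of size $\sigma$ and depth $\tau$ equals $\mathbf 1\mathbf 1^\top\in\mathbb R^{l\times l}$ on every graph in $\mathscr F$, then there is an internally stable $\mathscr F$-universal estimator of order $r(\nu+\sigma+\tau)$.*

*Proof.* By joint partial detectability, $K$ vanishes on the unstable part of the unobservable subspace. So there is a monic Hurwitz polynomial $\phi$ of degree $\nu$ such that $K\phi(A)$ vanishes on the whole unobservable subspace.

Put $\psi(s)=\phi(s)(s+1)^\tau$. Since $K\psi(A)$ also vanishes on that subspace, we can solve

$$K\psi(A)=\sum_{i=1}^l\sum_{j<\nu}Q_{ij}C_iA^j.\tag{10}$$

With $Q_i(s)=\sum_jQ_{ij}s^j$, polynomial division gives

$$\psi K-\sum_iQ_iC_i=V(s)(sI-A),\qquad VB-\sum_iQ_iD_i=\phi U_0+U_1,\tag{11}$$

where $\deg U_0<\tau$ and $\deg U_1<\nu$. The estimator has three parts.

First, node $i$ realizes $\xi_i^0=\phi^{-1}(Q_iy_i+U_1u/l)$ in block observer form. This takes $r\nu$ states, and $\xi_i^0$ consists of the first $r$ of them.

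Second, the network runs

$$\dot\xi^t=-\xi^t+(\Phi_t\otimes I_r)\xi^{t-1},\qquad t=1,\dots,\tau,\tag{12}$$

where node $i$ stores the $i$th component of every block. This takes $r\sigma$ states per node.

Third, each node uses $r\tau$ states to realize $(s+1)^{-\tau}U_0u$. It adds this signal to $\xi_i^\tau$ to obtain $z_i$.

Nodes interact only through $\mathcal L$, so the estimator has the form (2). All nodes except node $1$ have the same $N_i,H_i,M_i,R_i$. The state matrix of the network is block triangular and Hurwitz on every graph.

On a graph in $\mathscr F$, and from zero estimator states, every node computes

$$z_i=\psi^{-1}\Big(\sum_jQ_jy_j+(\phi U_0+U_1)u\Big).$$

By (11), the transfer matrix from $u$ to $z_i-z$ is zero. The error caused by $x(0)$ has Laplace transform $-\psi^{-1}Vx(0)$, so it decays. The error caused by the initial estimator states decays by internal stability. ∎

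Polynomials in $\mathcal L$ that average exactly on a known graph are familiar from finite-time consensus [14, 15]. So is the recovery of such a polynomial from a Hankel matrix [17]. In part (b) below, this nonlinear recovery is carried out by a fixed linear filter.

**Theorem 13.** *Let (1) be jointly partially detectable.*

*(a) There is an $\mathscr F_3$-universal estimator of order at most $r\big(\nu+3l\,2^{l(l-1)}\big)$.*

*(b) For the family of connected undirected graphs with degrees at most $\Delta\ge1$, there is a universal estimator of order at most $r\big(\nu+(2\Delta+1)^{Cl}\big)$, where $C$ is an absolute constant.*

*Both estimators are internally stable.*

*Proof.* (a) For $\mathcal G\in\mathscr F_3$, zero is a simple Laplacian eigenvalue with left and right eigenvector $\mathbf 1$. Let $\chi_{\mathcal G}$ be the characteristic polynomial of the Laplacian, and put

$$\pi(\mu)=l\prod_{\mathcal G\in\mathscr F_3}\frac{\chi_{\mathcal G}(\mu)}{\mu\,\chi_{\mathcal G}'(0)} .$$

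At the Laplacian of $\mathcal G$, the factor belonging to $\mathcal G$ is the projector $\mathbf 1\mathbf 1^\top/l$. Every other factor fixes $\mathbf 1$. Thus $\pi(\mathcal L)=\mathbf 1\mathbf 1^\top$ throughout $\mathscr F_3$.

Horner's rule gives a filter of depth $\deg\pi+1$ and size $2\deg\pi+1$. Since $\deg\pi\le(l-1)2^{l(l-1)}$, Lemma 12 proves (a).

(b) **Step 1: averaging from moments.** Put $Y=(2\Delta+1)^{2l}$. The eigenvalues of $\mathcal L$ lie in $[0,2\Delta]$. So the moments $\beta_i=e_1^\top\mathcal L^ie_1$, for $0\le i<2l$, are integers in $[0,Y]$.

Let $\sum_{j=0}^ta_j\mu^j$ be the monic minimal polynomial of $e_1$ under $\mathcal L$, and put $a_j=0$ for $j>t$. It is a monic rational divisor of the characteristic polynomial. Its coefficients are therefore integers of modulus at most $(2\Delta+1)^l$.

The matrix $\mathcal L$ is symmetric, and the component of $e_1$ in its kernel is $\mathbf 1/l$. Hence $a_0=0$, $a_1\neq0$, and

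$$\Phi:=l\sum_{j=1}^l\mathcal L^{j-1}\,\frac{a_j}{a_1}\,\Pi=\mathbf 1e_1^\top.\tag{13}$$

**Step 2: computing the coefficients in small space.** The Hankel matrices of the moments are the Gram matrices of $e_1,\mathcal Le_1,\dots$. So $t$ is the largest integer, at most $l$, for which $[\beta_{i+j}]_{0\le i,j<t}$ is nonsingular.

Write $h_j=(\beta_{i+j})_{0\le i<t}$. Then $h_t=-\sum_{j<t}a_jh_j$. For $j<t$, an integer $v$ equals $a_j$ exactly when replacing the column $h_j$ by $vh_j+h_t$ makes the Hankel matrix singular.

A machine with read-only access to the moments can try all candidates $v$, computing matrix entries when they are needed. By Proposition 4 it finds $a_1$ and any prescribed $a_j$ in work space $O(\log Y)$. It therefore has $Z=Y^{O(1)}$ configurations.

**Step 3: turning the machine into a filter.** Write each moment with a fixed number of bits. Let $\Xi$ be the transition matrix on the configurations, with halting configurations held fixed. Each step reads one input bit, so each entry of $\Xi$ is a function of a single moment $\beta_i$. On $\{0,\dots,Y\}$ this function agrees with a polynomial of degree at most $Y$.

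Since $\Pi\mathcal L^i\Pi=\beta_i\Pi$, the matrix $\Xi\otimes\Pi$ is a filter of size $Y^{O(1)}$. So is its power $\Xi^Z\otimes\Pi$.

The machine halts within $Z$ steps. Select the block column of the initial configuration, and weight each halting configuration by the ratio of the two integers it has found. This gives a filter of size $Y^{O(1)}$ that equals $(a_j/a_1)\Pi$ on every admitted graph.

By (13), $\Phi$ is a filter of size $Y^{O(1)}$. All blocks are symmetric, so $\Phi^\top$ is a filter of the same size. Finally $\Phi\Phi^\top=\mathbf 1\mathbf 1^\top$, and Lemma 12 proves (b). ∎

To compare the bounds we use the plant

$$A=\operatorname{diag}(1,\dots,n),\qquad B=\mathbf 1,\qquad K=\mathbf 1^\top,\qquad C_1=I,\tag{14}$$

with all other $C_i$ and all $D_i$ equal to zero. It is jointly partially detectable, $(A,B,K)$ is minimal, and $r=\nu=1$.

**Corollary 14.** *There are absolute constants $c,C>0$ and $k_0$ such that the following hold for $k_0\le k<l$ and $j\in\{1,2,3\}$.*

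*(i) Let (1) be jointly partially detectable, with $(A,B)$ controllable and $(A,K)$ observable. The least order $q_j$ of an $\mathscr F_j$-universal estimator satisfies*

$$\min\{n,\,2^{cf_j(k)}\}\le q_j\le\min\{n,\,r(\nu+2^{Cf_j(l)})\}.$$

*In particular, $q_j=n$ whenever $n\le2^{cf_j(k)}$.*

*(ii) Over all plants, the least order of an $\mathscr F_j$-universal estimator that violates (3) lies between $2^{cf_j(k)}$ and $1+2^{Cf_j(l)}$. For $k\ge l/2$ it is $2^{\Theta(f_j(l))}$.*

*Proof.* In (i), the right side of (3) has McMillan degree $n$, so (3) forces $q\ge n$. The lower bounds in both parts now follow from Theorems 8 and 11. The upper bounds in (i) are Proposition 2 and Theorem 13.

For the upper bound in (ii), apply Theorem 13 to (14) with $n>1+2^{Cf_j(l)}$. The resulting order is less than $n$, so (3) fails. ∎

The design steps are collected below.

**Algorithm 1.** Construction of a universal estimator for a jointly partially detectable system.

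1. Build a filter equal to $\mathbf 1\mathbf 1^\top$ on the graph family, as in Theorem 13. This step does not use the plant.
2. Choose $\phi$ as in Lemma 12 and solve (10).
3. Compute $U_0$ and $U_1$ from (11).
4. Connect the two local filters of each node with the cascade (12).

**Remark 15.** For one known graph in $\mathscr F_3$, the polynomial $\pi$ needs only one factor, and the order is at most $r(\nu+3l)$. The exponential thresholds thus come from requiring identical relays to serve a whole family of graphs.

## 5 Numerical illustration

Consider (14) with $n=15$. The design of [7] has order $15$ for any number of nodes.

**Three nodes, two relays.** The family $\mathscr F_3$ consists of three undirected paths, the triangle and two directed cycles. Their Laplacians are diagonalizable, with nonzero eigenvalues among $1$, $3$ and $(3\pm\mathrm i\sqrt3)/2$. On all six graphs,

$$\begin{bmatrix}\tfrac13\mathcal L&I\end{bmatrix}\begin{bmatrix}\mathcal L-3I\\I\end{bmatrix}(3I-\mathcal L)(I-\mathcal L)=\mathbf 1\mathbf 1^\top .$$

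This filter has size $5$ and depth $4$. Lemma 12 gives an $\mathscr F_3$-universal estimator of order $10$. The same order suffices for every $n$.

**Six nodes, five relays.** Balanced graphs on four nodes have the following Laplacian eigenvalues. Isolated nodes are added where needed.

| Graph | Eigenvalues |
|---|---|
| an edge, a path on three nodes, the complete graph | $1,\ 2,\ 3,\ 4$ |
| a path on four nodes | $2\pm\sqrt2$ |
| a directed triangle and its complement | $(3\pm\mathrm i\sqrt3)/2,\ (5\pm\mathrm i\sqrt3)/2$ |
| a directed four-cycle and its complement | $1\pm\mathrm i,\ 3\pm\mathrm i$ |

Hence $E(4)\ge14$. By Theorem 8, an $\mathscr F_3$-universal estimator of order at most $14$ would realize a transfer function of degree $15$, which is impossible. Order $15$ is therefore optimal, although the functional is scalar and node $1$ measures the entire state.

## 6 Conclusion

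Among graph-independent LTI estimators (2) with identical relays, the order attained by Jaiswal, Berger and Tomar is exactly optimal for every minimal triple $(A,B,K)$ below a threshold. When at least half of the nodes are relays, the threshold is $2^{\Theta(l^2)}$ for balanced strongly connected graphs, $2^{\Theta(l\log l)}$ for connected undirected graphs, and $2^{\Theta(l)}$ for those of degree at most seven. Far enough beyond it, plants with small $r$ and $\nu$ admit estimators whose order does not grow with $n$.

The constants in the exponents have not been optimized, and the estimators of Section 4 are practical only for very small networks. The lower bounds make no claim about individually designed relays, or about time-varying or nonlinear estimators.
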